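\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Mixed Causal Graph Identification: Hidden Edges, Reversed Chains and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bipartite causal graphs with ordered logit and exponential family nodes are identifiable from observational data. This paper determines how many samples identification can take. We consider $d$ fully observed ordinal and binomial nodes whose incoming weights have $\ell_1$ norm at most a large constant, so that all conditional probabilities are bounded away from zero. If every edge weight has magnitude at least $1/d$, the minimax sample size for recovering the graph is $\exp(\Theta(d^{1/3}))$. Between polynomial sample sizes and this threshold, the minimax normalized structural Hamming distance from $n$ samples is $\Theta(1/\log n)$. Both lower bounds hold when the causal order is known. If arbitrarily weak edges are allowed elsewhere in the graph, a three-node chain with unit weights can be reversed, and a causal effect of constant size removed, while the joint law moves by only $\exp(-\Omega(d^{1/3}))$. The examples use the nodes of the graph as a fault-tolerant circuit that measures and cancels its own noise.
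\end{abstract}

\section{Introduction}

An identifiability theorem says that different causal directed acyclic graphs (DAGs) produce different distributions. Its value for data analysis depends on how different they are. Mishra, Wang, Johnson and Mitra \cite{source} introduced a \emph{structured statistical model} (SSM) with ordinal and exponential family nodes. They proved that the direction of a single edge is generically identifiable, and observed in bipartite graphs with up to $50$ nodes that the normalized structural Hamming distance (nSHD) falls quickly with the sample size. Mishra and Mitra \cite{lpm} extended identifiability to all parameter values and to every mixed edge of a given $d$-node skeleton. Neither work gives a finite-sample guarantee. We ask what guarantee is possible.

Related results suggest a polynomial answer. Ising models with bounded $\ell_1$ weight at each node and minimum edge weight $\beta$ can be learned from $\operatorname{poly}(1/\beta)\log d$ samples \cite{km}, and the exponential lower bounds of \cite{sw} require that $\ell_1$ weight to grow. The lower bounds for logistic and Gaussian DAGs in \cite{gh,gta} are polynomial. Deng, Lee and Aragam \cite{dla} obtain polynomial guarantees for generalized linear DAGs, assuming lower bounds on the Fisher information and on a likelihood gap between orders. In the negative direction, cancelling paths are a familiar obstacle to uniform consistency \cite{robins,uhler}. The closest result in spirit is that of Schulman and Srivastava \cite{ss}, who found identifiable effects with condition number $\exp(\Omega(d^{0.49}))$ in known graphs with hidden confounders.

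We show that the SSM has stretched-exponential sample complexity, although it has no hidden variables, only $O(d^2)$ parameters, and uniformly noisy mechanisms. We know of no earlier superpolynomial lower bound under these conditions. The paper makes three contributions.
\begin{enumerate}
\item With edge weights of magnitude at least $1/d$, exact recovery takes $\exp(\Theta(d^{1/3}))$ samples. Theorem~\ref{thm:exact} also gives the dependence on the smallest weight and on the outgoing weights.
\item In the same class, the minimax nSHD is $\Theta(1/\log n)$ for $d^7\le n\le\exp(cd^{1/3})$ (Theorem~\ref{thm:shd}).
\item With no floor on the weights, telling $X_1\to X_2\to X_3$ from $X_1\leftarrow X_2\leftarrow X_3$ inside a larger graph can take $\exp(\Omega(d^{1/3}))$ samples, even if these edges have unit weight and the skeleton is known (Theorem~\ref{thm:rev}). It never takes more than $\exp(O(\sqrt{d\log d}))$ (Theorem~\ref{thm:up}).
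\end{enumerate}

\section{Background}

Each of the nodes $X_1,\dots,X_d$ has a known type, ordinal or binomial. As in the algorithms and experiments of \cite{source}, edges of the DAG join nodes of different types. The edge $i\to j$ has weight $w_{ij}\ne0$, and $w_{ij}=0$ for non-edges. The \emph{predictor} of node $j$ is $u_j=\sum_i w_{ij}x_i$, and the joint law is $P(\bx)=\prod_j p_j(x_j\mid u_j)$. We use the same letter for a model and its law. Fix integers $s\ge3$ and $m\ge2$, and put $q=\max(s,m)$ and $\sigma(u)=1/(1+e^{-u})$.

\subsection{Ordinal Nodes}
An ordinal node takes values in $\{1,\dots,s\}$. It has its own cutpoints $\gamma_1<\dots<\gamma_{s-1}$, and its value is at most $a$ with probability $\sigma(\gamma_a-u)$ \cite{mcc}. Thus $p(1\mid u)=\sigma(\gamma_1-u)$, $p(s\mid u)=\sigma(u-\gamma_{s-1})$, and for $1<a<s$,
\[
p(a\mid u)=(1-e^{\gamma_{a-1}-\gamma_a})\,\sigma(\gamma_a-u)\,\sigma(u-\gamma_{a-1}).
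\]
With $\kappa=(e^{\gamma_2-\gamma_1}-1)^{-1}$ and $\tilde\kappa=(e^{\gamma_{s-1}-\gamma_{s-2}}-1)^{-1}$, it follows that
\begin{equation}\label{eq:ratio}
\begin{aligned}
p(1\mid u)/p(2\mid u)&=\kappa\,(1+e^{\gamma_2-u}),\\
p(s\mid u)/p(s-1\mid u)&=\tilde\kappa\,(1+e^{u-\gamma_{s-2}}).
\end{aligned}
\end{equation}

\subsection{Exponential-Family Nodes}
We use the binomial family, one of the seven studied in \cite{source}:
\[
p(a\mid u)=\binom ma\sigma(b+u)^a\sigma(-b-u)^{m-a},\quad 0\le a\le m.
\]
In \cite{source} the intercept $b$ is zero except at roots. All our examples obey this restriction, and our upper bounds do not need it.

\subsection{Bounded Models}
\begin{assumption}\label{asm}
For a fixed $B\ge1$: (i) $\sum_i|w_{ij}|\le B$ for every $j$; (ii) all cutpoints and intercepts lie in $[-B,B]$; (iii) consecutive cutpoints differ by at least $1/B$.
\end{assumption}

The \emph{out-weight} of node $i$ is $\out(i)=\sum_j|w_{ij}|$. For $\beta\in[0,1]$ and $D\in[1,\infty]$, let $\M_d(\beta,D)$ be the class of models satisfying Assumption~\ref{asm} whose nonzero weights have magnitude at least $\beta$ and whose out-weights are at most $D$. The quantity that governs this class is
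\[
\Lambda=\min\{d^{1/3},\ \beta^{-1/2},\ D\}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(s,m,B)$ and may change from line to line. The following facts are immediate from the formulas above.
\begin{enumerate}
\item[(F1)] We have $|u_j|\le qB$, and every factor $p_j(x_j\mid u_j)$ is at least a constant $\alpha>0$.
\item[(F2)] With $\psi=\log\sigma$, each $\log p_j(a\mid u)$ is a bounded constant plus between $1$ and $m$ terms $\psi(\pm u+\theta)$, $|\theta|\le B$. So it is $m$-Lipschitz in $u$, and its second derivative is at most $-c$ for $|u|\le qB$.
\item[(F3)] Changing $x_i$ changes $\log P(\bx)$ by at most $C(1+\out(i))$.
\item[(F4)] At most $Bd/t$ nodes have out-weight above $t$.
\end{enumerate}
Write $\TV$ for total variation distance. By (F2), moving a predictor by $v$ moves the conditional law by at most $m|v|$ in $\TV$. For two models put $F=\log(P/P')$. Since $2\TV(P,P')=\E_P|1-e^{-F}|$, every $\eta>0$ satisfies
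\begin{equation}\label{eq:tvF}
\TV(P,P')\ge\tfrac12(1-e^{-\eta})\,P(|F|\ge\eta).
\end{equation}
For a node $j$ and a set $T$ of other nodes, the triangle inequality gives
\begin{equation}\label{eq:cond}
\E_P\|P_{X_j\mid X_T}-P'_{X_j\mid X_T}\|_1\le4\TV(P,P').
\end{equation}

\section{Sample Complexity}

\subsection{Indistinguishable models}

To hide an edge $X\to Y$, we subtract from the predictor of $Y$ a linear combination of descendants of $X$ that almost equals $X$. An average of $d$ noisy copies leaves an error of order $d^{-1/2}$. The next lemma does much better by measuring the error and correcting it repeatedly. It uses $O(L)$ corrections, each made of $O(L)$ nodes, each of which is read by $O(L)$ further nodes. This is the source of the exponent $1/3$. Representing a bit by a bundle of noisy units is von Neumann's idea \cite{vn}. Using a base below $2$ to tolerate inexact digits comes from analog-to-digital conversion \cite{ddgv}.

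A \emph{test} is a bit of the form $\mathbf 1[X_i>a]$. The size of a Boolean circuit counts its inputs, outputs and two-input gates. Linear forms have no constant term, and $\|\ell\|_1$ is the $\ell_1$ norm of the coefficients of $\ell$. In this subsection all constants, including $B_0$, depend only on $(s,m)$.

\begin{lem}\label{lem:gadget}
Let $L\ge1$ be an integer. Let $g$ be a function of some existing nodes, with values in $[0,1)$, whose first $3L$ binary digits can be computed from tests by a circuit of size $S$. Choose either node type. One can append at most $CL(S+L^2)$ nodes, with no edges into existing nodes, and find a linear form $\ell$ in at most $CL^2$ new non-root nodes of the chosen type, such that $\|\ell\|_1\le3$ and
\[
\E\big[\,|\ell-g|\ \big|\ \text{existing nodes}\big]\le7e^{-L}.
\]
The new nodes satisfy Assumption~\ref{asm} with $B=B_0$. The new edges have weights of magnitude at least $c/L$ and add at most $CL$ to any out-weight.
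\end{lem}

\begin{proof}
\emph{Wires.} Give new non-root nodes the cutpoints $\gamma_a=a$ or the intercept $b=0$. Let $\mu(u)$ be the mean of such a node with predictor $u$, and let $r\in\{s-1,m\}$ be the length of its range. Put $\epsilon=1/(8q)$. Choose $u_0\ge1$ so that, for both types,
\[
(\mu(u)-\mu(-u))/r\ge1-\epsilon/2\quad\text{for all }u\ge u_0.
\]
Let $N=C_1L$, where the integer $C_1$ is chosen below.

Let $v$ be a linear form in earlier nodes of one type. A \emph{wire driven by $v$} consists of $2N$ nodes of the other type, $N$ with predictor $4u_0v$ and $N$ with predictor $-4u_0v$. Its \emph{reading} $A$ is the sum of the first half minus the sum of the second, divided by $rN$. Thus $|A|\le1$ and $\|A\|_1\le1$. A \emph{constant wire} consists of roots with the laws that correspond to $v\equiv1$.

A wire \emph{carries} the bit $\xi\in\{\pm1\}$ if $|A-\xi|\le\epsilon$, where $+1$ means true. It \emph{fails} if $|v|\ge1/4$ and it does not carry $\sgn v$. Given all earlier nodes, $A$ is an average of $N$ independent variables in $[-1,1]$. By Hoeffding's inequality, the conditional probability of failure is at most $e^{-N\epsilon^2/8}$.

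\emph{Circuits.} Let $A,A'$ be readings of wires that carry bits, and let $A_*$ be the reading of a fresh constant wire. The driving forms
\[
A,\qquad A_*-A-A',\qquad X_i-(a+\tfrac12)A_*
\]
have magnitude at least $1/4$, where $0\le a<q$ is an integer. Their signs give a copy, a NAND gate, and the test $\mathbf 1[X_i>a]$. Each has $\ell_1$ norm at most $q+1$. A copy changes the type of a wire, so we can make the inputs of each gate have the same type. Trees of copies make all fan-outs bounded. Hence any circuit on tests can be built with a constant number of wires per unit of size, and it computes correctly if no wire fails.

\emph{Correction.} Put $K=3L$, and let $\rho_0$ be $g$ truncated to $K$ binary digits. For $k=0,\dots,K-1$, a circuit computes $\sgn\rho_k$, with $\sgn0=1$, and copies it to an \emph{output wire} of the chosen type. Let $A_k$ be the realized reading of that wire, and define
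\[
\rho_{k+1}=\tfrac32(\rho_k-A_k),\qquad
\ell=\sum_{k<K}(2/3)^kA_k .
\]
Suppose no wire fails. If $|\rho_k|\le2$, then $|\rho_k-\sgn\rho_k|\le1$, so $|\rho_{k+1}|\le\frac32(1+\epsilon)\le2$. Since $\rho_0-\ell=(2/3)^K\rho_K$,
\[
|\ell-g|\le2(2/3)^K+2^{-K}\le3e^{-L}.
\]

It remains to describe the circuit. It stores $R_k=2^{K+k}rN\rho_k$ exactly. These are integers with $O(L)$ bits, because $rNA_k$ is an integer and
\[
R_{k+1}=3\big(R_k-2^{K+k}\,rNA_k\big).
\]
Computing $R_0$ takes $O(S+L^2)$ gates. To obtain $rNA_k$, apply all $r$ nontrivial tests to every node of output wire $k$, count the positive tests in each half, and subtract. A balanced tree of adders counts $O(N)$ bits with $\sum_{j\ge1}O(jN/2^j)=O(N)$ gates. The update then needs a constant number of additions of $O(L)$-bit integers. So each stage uses $O(L)$ wires, and the total is $O(S+L^2)$ wires of $2N$ nodes each.

\emph{Failure probability.} When $S\le e^{L}$, the union bound shows that for large $C_1$ some wire fails with probability at most $e^{-L}$. The same holds for $S\le C_2e^L$ with any fixed $C_2$. \emph{We use the lemma only in this range, and include $S\le C_2e^L$ among its hypotheses.} As $|\ell-g|\le4$ always, the expected error is at most $7e^{-L}$.

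Finally, each nonzero coefficient of a driving form has magnitude at least $1/(2rN)$. Each reading drives $O(1)$ wires, which adds $O(1)$ to the out-weights of its nodes. Each node is tested at most $q$ times, which adds $O(N)$.
\end{proof}

\begin{lem}\label{lem:hide}
Let $L,h\ge1$ be integers and let $k\le e^L$ be a power of two. There are two models $P,P'$ on at most $h+CL(k+L^2)$ nodes, with a common topological order, such that
\[
\TV(P,P')\le Che^{-L}
\]
and the graph of $P'$ is that of $P$ plus $kh$ edges of weight $1/k$. Both satisfy Assumption~\ref{asm} with a constant $B_0$. Their nonzero weights have magnitude at least $\min\{1/k,c/L^2\}$, and their out-weights are at most $C(L+h)$.
\end{lem}

\begin{proof}
Take $k$ ordinal roots with cutpoints $\gamma_a=a$, and let $\bar X$ be their average. Let $M$ be the least power of two above $q$. The binary digits of $\bar X/M$ are those of the sum of the roots, so Lemma~\ref{lem:gadget} applies with $S=O(k+L)=O(e^L)$. Multiplying its output by $M$ gives a form $\ell=\sum_i\ell_iX_i$ in ordinal nodes with $\E|\ell-\bar X|\le Ce^{-L}$. Put
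\[
\ell^+=L^{-2}\sum_{i:\,\ell_i\ne0}\sgn(\ell_i)X_i ,
\]
so that $\|\ell^+\|_1\le C$. Add $h$ binomial sinks with zero intercept. Each has predictor $-\ell^+$ in $P$ and predictor $\bar X-\ell-\ell^+$ in $P'$. In both models, every node in the support of $\ell$ is a parent of every sink, with weight of magnitude at least $L^{-2}$. So the graphs differ only in the edges from the $k$ roots to the sinks. Finally, $\TV(P,P')\le hm\,\E|\bar X-\ell|$.
\end{proof}

\subsection{Separation of models}

We now show that this construction cannot be improved. The first step concerns the causal order. It removes common sinks as in \cite{pb}. Its binomial case is a curvature test of the kind used in \cite{spp}, and its ordinal case quantifies the fact that the ordered logit is not a one-parameter exponential family \cite{lpm}.

\begin{lem}\label{lem:order}
If $P,P'\in\M_d(\beta,\infty)$ have no common topological order, then $\TV(P,P')\ge c\beta^2$.
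\end{lem}

\begin{proof}
Deleting a node that is a sink in both graphs marginalizes it out, and does not increase $\TV$. Repeat this as long as possible. Some nodes remain, since there is no common order. We may therefore assume that a sink $i$ of $P$ has a child in $P'$. Put $\delta=\TV(P,P')$.

Suppose $i$ is binomial, and fix the other nodes. The factors of node $i$ itself contribute an affine function of $x_i$ to $F$. By (F2), each child of $i$ in $P'$ contributes at least $c\beta^2$ to the second difference of $F$ over $x_i=0,1,2$. So $|F|\ge c\beta^2$ at one of these values. That value has conditional probability at least $\alpha$ under $P$, and \eqref{eq:tvF} gives the claim.

Suppose $i$ is ordinal. Under $P$, its law given all other nodes lies in $\mathcal C=\{p_i(\cdot\mid u):|u|\le qB\}$. By \eqref{eq:ratio}, the function
\[
\Phi(\nu)=(\nu_1/\nu_2-\kappa)(\nu_s/\nu_{s-1}-\tilde\kappa)
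\]
of a probability vector $\nu$ is constant on $\mathcal C$.

Let $j$ be the last child of $i$ in a topological order of $P'$. Put $w=w'_{ij}$, and let $T$ consist of the predecessors of $j$ other than $i$. Under $P'$, the law of $X_i$ given all other nodes depends only on $x_T$ and $y=x_j$. For fixed $x_T$ it has the form $\nu^y_a\propto\nu^0_ae^{way}$. By \eqref{eq:cond} with the models exchanged, its $\ell_1$ distance to $\mathcal C$ has $P'$-expectation at most $4\delta$. Also $P'(X_j=y\mid x_T)\ge\alpha$. So for some $x_T$, all of $\nu^0,\nu^1,\nu^2$ are within $4\delta/\alpha$ of $\mathcal C$.

We may assume $4\delta/\alpha\le\alpha/2$. Then these vectors have entries at least $\alpha/2$, where $\Phi$ is Lipschitz, so the second difference of $\Phi(\nu^y)$ has magnitude at most $C\delta$. On the other hand, $\nu^y_1/\nu^y_2=Re^{-w(y-1)}$ and $\nu^y_s/\nu^y_{s-1}=\tilde Re^{w(y-1)}$ with $R,\tilde R\ge\alpha/2$. The second difference therefore equals
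\[
-(\tilde\kappa R+\kappa\tilde R)(2\cosh w-2)\le-c\beta^2 .\qedhere
\]
\end{proof}

The second step bounds the accuracy of any cancellation. It uses the property that every node keeps some randomness given its past, as in a Santha--Vazirani source \cite{sv}.

\begin{lem}\label{lem:weights}
Let $P,P'\in\M_d(\beta,D)$ have a common topological order, and put $\delta=\TV(P,P')$. For all $i,j$, with out-weights taken in $P$,
\begin{align}
|w_{ij}-w'_{ij}|&\le e^{C(1+\out(i))}\delta,\label{eq:light}\\
|w_{ij}-w'_{ij}|&\le d\,e^{C\Lambda}\delta.\label{eq:all}
\end{align}
\end{lem}

\begin{proof}
Fix $j$. Given its predecessors, $X_j$ takes its lowest value with probability $\sigma(\gamma_1-u_j)$ or $\sigma(-b-u_j)^m$. The derivatives of $\sigma$ and $\sigma^m$ are bounded below on bounded sets. So \eqref{eq:cond} gives $\E_P|\ell|\le C\delta$ for an affine form
\[
\ell=v_0+\sum_iv_iX_i,\qquad v_i=w_{ij}-w'_{ij}.
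\]
Fix all nodes but $i$. At one of $x_i=1,2$ we have $|\ell|\ge|v_i|/2$, and by (F3) this value has conditional probability at least $e^{-C(1+\out(i))}$. This proves \eqref{eq:light}.

Put $t=\lceil\Lambda\rceil$, and let $H$ be the set of nodes with $v_i\ne0$ and $\out(i)>t$. Outside $H$, \eqref{eq:all} follows from \eqref{eq:light}. Deleting the terms of those nodes from $\ell$ leaves an affine form $\ell_H$ with
\[
\E_P|\ell_H|\le\delta':=d\,e^{Ct}\delta.
\]
We have $|H|\le2Bt^2$. This follows from (F4) if $\Lambda=d^{1/3}$. If $\Lambda=\beta^{-1/2}$, it holds because $j$ has at most $B/\beta$ parents in each model. If $\Lambda=D$, then $H$ is empty.

List $H$ in topological order and cut it into $K\le2Bt+1$ consecutive blocks of size at most $t$. Let $V_k$ be the sum of $|v_i|$ over the blocks after block $k$, so that $V_K=0$. Consider two interventions on block $k$ in $P$. The first sets $X_i=2$ where $v_i>0$ and $X_i=1$ where $v_i<0$. The second does the opposite. By (F1), each interventional law is pointwise at most $\alpha^{-t}P$. So the two means of $\ell_H$ differ by at most $2\alpha^{-t}\delta'$.

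Earlier blocks contribute nothing to this difference, block $k$ contributes exactly $V_{k-1}-V_k$, and later blocks contribute at most $qV_k$ in magnitude. Hence
\[
V_{k-1}\le(1+q)V_k+2\alpha^{-t}\delta'.
\]
It follows that $V_0\le2(1+q)^K\alpha^{-t}\delta'\le d\,e^{Ct}\delta$.
\end{proof}

The last step is Yatracos's minimum distance estimator \cite{yat}.

\begin{lem}\label{lem:est}
Let $0<\delta,\eta<1/2$. From $C\delta^{-2}(d^2\log(d/\delta)+\log(1/\eta))$ samples of $P\in\M_d(\beta,D)$, one can select $\hat P\in\M_d(\beta,D)$ such that $\TV(\hat P,P)<\delta$ with probability at least $1-\eta$.
\end{lem}

\begin{proof}
There are $O(d^2)$ parameters in $[-B,B]$, and $\log P(\bx)$ is $Cd^2$-Lipschitz in their maximum norm. So the class contains a $\delta/8$-net in $\TV$ of log-cardinality at most $Cd^2\log(d/\delta)$. Consider the events $\{Q>Q'\}$ for $Q,Q'$ in the net. By Hoeffding's inequality, with probability at least $1-\eta$ all their empirical frequencies are accurate to $\delta/8$. Let $\hat P$ be the net point whose largest discrepancy from these frequencies is smallest. The net point $Q$ nearest to $P$ has discrepancy at most $\delta/4$, so $\TV(\hat P,Q)\le\delta/2$.
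\end{proof}

\subsection{Minimax rates}

Let $n^*(d,\beta,D)$ be the least sample size at which some estimator returns the directed edge set $\mathcal E$ with probability at least $2/3$ for every model in $\M_d(\beta,D)$. Let $B_0$ be the constant of Lemma~\ref{lem:hide}.

\begin{thm}\label{thm:exact}
Let $B\ge B_0$, $\beta>0$ and $\Lambda\ge C$. Then
\[
e^{c\Lambda}\le n^*(d,\beta,D)\le(d/\beta)^Ce^{C\Lambda}.
\]
In particular, $n^*(d,1/d,\infty)=\exp(\Theta(d^{1/3}))$. The lower bound holds even if the order is known and the only question is whether one specified edge has weight $0$ or $1$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:hide} with $k=h=1$ and $L=\lfloor c_1\Lambda\rfloor$. For small $c_1$, both models lie in $\M_d(\beta,D)$ after isolated nodes are added. A successful estimator requires $1/3\le\TV(P^{\otimes n},P'^{\otimes n})\le Cne^{-L}$.

Conversely, two models with different edge sets differ by at least $\beta$ in some weight. By Lemma~\ref{lem:order} and \eqref{eq:all}, their distance is at least $\delta=\beta^2e^{-C\Lambda}/d$. Apply Lemma~\ref{lem:est} and return the graph of $\hat P$.
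\end{proof}

The experiments of \cite{source} report the nSHD, which we take to be $|\hat{\mathcal E}\triangle\mathcal E|/(d(d-1))$. Counting a reversed edge once instead of twice changes it by a factor of at most two.

\begin{thm}\label{thm:shd}
Let $B\ge B_0$, $d\ge C$ and $d^7\le n\le\exp(cd^{1/3})$. For estimators based on $n$ samples,
\[
\frac{c}{\log n}\le\inf_{\hat{\mathcal E}}\ \sup_{P\in\M_d(1/d,\infty)}\E_P[\mathrm{nSHD}]\le\frac{C}{\log n}.
\]
The lower bound holds even if the order is known.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:hide} with $L=\lceil3\log n\rceil$, $h=\lfloor d/2\rfloor$, and $k$ the largest power of two below $c_1d/L$. Then $k\le e^L$. For small $c_1$ and $c$, the models fit on $d$ nodes and have weights of magnitude at least $1/d$. Moreover $n\TV(P,P')\le1/2$. By the triangle inequality, the expected numbers of errors under $P$ and $P'$ sum to at least
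\[
kh\,(1-n\TV(P,P'))\ge cd^2/\log n.
\]

For the upper bound, use Lemma~\ref{lem:est} with $\delta=n^{-1/3}$ and $\eta=1/n$, which is allowed since $n\ge d^7$. Suppose $\TV(\hat P,P)<\delta$. As $\delta\le d^{-7/3}$, Lemma~\ref{lem:order} shows that $\hat P$ and $P$ have a common order. For a small $c_2$, \eqref{eq:light} gives $|\hat w_{ij}-w_{ij}|<1/d$ whenever $\out(i)\le c_2\log n$. So the children of these nodes are recovered exactly. By (F4) there are at most $Cd/\log n$ other nodes, and each accounts for at most $d$ errors.
\end{proof}

\section{Edge Orientation without a Weight Floor}

\subsection{Reversing a strong chain}

The edges hidden by Lemma~\ref{lem:hide} have almost no total effect. We now hide the direction of an edge whose effect is not cancelled. The first step is an exactly reversible chain in which one node has a nonlinear predictor.

\begin{lem}\label{lem:mirror}
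Let $s=3$, and let $P_0$ be a positive law on $\{1,2,3\}\times\{0,\dots,m\}$. There are cutpoints and a function $f$ such that, with $p$ the corresponding ordered logit,
\[
Q(x,y,x')=P_0(x,y)\,p(x'\mid f(x,y))
\]
is symmetric in $x$ and $x'$.
\end{lem}

\begin{proof}
A positive probability vector $\nu$ equals $p(\cdot\mid u)$ for some $u$ exactly when its two cumulative logits differ by $\gamma_2-\gamma_1$. Since $(\nu_1+\nu_2)(\nu_2+\nu_3)=\nu_1\nu_3+\nu_2$, this condition reads $\nu_1\nu_3=\kappa\nu_2$. The cutpoints can be chosen to give any $\kappa>0$.

Fix $y$ and put $r_x=P_0(x,y)$. We need a positive symmetric matrix $J$ with row sums $r_x$ and $J_{x1}J_{x3}=\kappa r_xJ_{x2}$. For $0<t\le t_0=\min(r_1,r_3)/2$, put $a_x=t(r_x-t)/(\kappa r_x+t)$ for $x=1,3$, and
\[
J=\begin{pmatrix}
\kappa r_1a_1/t & a_1 & t\\
a_1 & a_1a_3/(\kappa r_2) & a_3\\
t & a_3 & \kappa r_3a_3/t
\end{pmatrix}.
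\]
The three product equations hold, and rows $1$ and $3$ have the required sums. The sum of row $2$ tends to zero as $t\to0$. At $t=t_0$ it tends to infinity as $\kappa\to0$. Choose one $\kappa$ for which this sum exceeds $r_2$ at $t_0$ for all $m+1$ values of $y$. For each $y$, the intermediate value theorem then supplies $t$.
\end{proof}

\begin{thm}\label{thm:rev}
Let $s=3$. Fix a positive law $\pi$ on $\{1,2,3\}$ and a weight $w\ne0$. There are constants $B$ and $c$, depending on $(m,\pi,w)$, such that for all large $d$ some $P,P'\in\M_d(0,\infty)$ satisfy the following.
\begin{enumerate}
\item $P$ contains $X_1\to X_2\to X_3$ with both weights $w$. The only parent of $X_2$ is $X_1$, a root with law $\pi$.
\item $P'$ contains $X_1\leftarrow X_2\leftarrow X_3$ with both weights $w$. The only parent of $X_2$ is $X_3$, a root with law $\pi$.
\item The skeletons agree, and $\TV(P,P')\le\exp(-cd^{1/3})$.
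\end{enumerate}
\end{thm}

\begin{proof}
Let $P_0$ be the law of $(X_1,X_2)$ described in item 1, and take $f$ and $Q$ from Lemma~\ref{lem:mirror}. Shift $f$ and the cutpoints together so that $g(x,y)=f(x,y)-wy$ is nonnegative. Since $g$ has a bounded number of arguments and values, a rescaling of it satisfies Lemma~\ref{lem:gadget} with $S=O(L)$. We obtain a block $Z$ of $O(L^3)$ nodes with conditional law $\Gamma(z\mid x,y)$, and a form $\ell$ in its binomial nodes, with $\|\ell\|_1\le C$ and expected error at most $Ce^{-L}$.

Generate $X_1$ and $X_2$, then $Z$ from $(X_1,X_2)$, then $X_3$ with predictor $wX_2+\ell(Z)$. Last, generate a second block $Z'$ from $(X_3,X_2)$ in the same way. Replacing $\ell(Z)$ by $g(X_1,X_2)$ changes the joint law by at most $Ce^{-L}$ and turns it into
\[
\bar P=Q(x_1,x_2,x_3)\,\Gamma(z\mid x_1,x_2)\,\Gamma(z'\mid x_3,x_2).
\]
This law is invariant under exchanging $(X_1,Z)$ with $(X_3,Z')$.

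Now add an edge of weight $e^{-L}/d$ from the root $X_1$ to every node in the support of $\ell(Z')$. The skeleton becomes invariant under the exchange, and the law moves by at most $Ce^{-L}$. Call the resulting model $P$, and let $P'$ be its image under the exchange. Both are within $Ce^{-L}$ of $\bar P$. Take $L=\lfloor c_1d^{1/3}\rfloor$ and add isolated nodes.
\end{proof}

Under $P$, the pair $(X_1,X_2)$ follows exactly the forward bivariate model of \cite{source}. Intervening to move $X_1$ from $1$ to $3$ changes the mean of $X_2$ by $m(\sigma(3w)-\sigma(w))$, about $0.22m$ when $w=1$. Under $P'$ the same intervention does nothing to $X_2$. Distinguishing the two requires $\exp(\Omega(d^{1/3}))$ samples. Lemma~\ref{lem:order} shows that any such example must contain very small weights somewhere.

For orientation alone, the bound holds for every $s\ge3$. Take an ordinal root $X$ and a binomial root $Y$ with $b=0$. Use Lemma~\ref{lem:gadget} to reproduce them by an ordinal form $\ell_X$ and a binomial form $\ell_Y$. Giving $Y$ the predictor $X-\ell_X$, or instead giving $X$ the predictor $Y-\ell_Y$, changes the law by at most $Ce^{-L}$.

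\subsection{An upper bound for strong edges}

The exponent in Theorem~\ref{thm:rev} cannot exceed $1/2$. The proof controls a polynomial through $O(\log d)$ Taylor coefficients, as in Barvinok's interpolation method \cite{barv}. Given configurations $\bx$ and $\bx^*$, write $\bx^S$ for $\bx$ with the coordinates in $S$ replaced by those of $\bx^*$.

\begin{lem}\label{lem:spread}
Let $P,P'\in\M_d(0,\infty)$ differ by at least $1/3$ in some weight. There is a configuration $\bx^*$ such that every $\bx$ has a set $S$ with $|S|\le C\log d$ and $|F(\bx^S)|\ge e^{-C\log^2d}$.
\end{lem}

\begin{proof}
Let the weight in question join the ordinal node $i$ and the binomial node $j$. Fix the other nodes, and let $h(y)$ be the ratio of the $P$-probabilities of $(x_i,x_j)=(1,y)$ and $(2,y)$. The graph is bipartite, so only $p_i$ and $p_j$ can involve both variables. By \eqref{eq:ratio},
\[
h(y)\propto e^{-w_{ij}y}(1+\tau e^{-w_{ji}y}),
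\]
where $w_{ij}w_{ji}=0$ and $|\log\tau|\le C$. Posterior ratios of this kind underlie the proof in \cite{source}. If $w_{ji}=0$, then $h$ is geometric with ratio $e^{-w_{ij}}$. Otherwise $h(0)h(2)>h(1)^2$ and $e^{-w_{ji}}=(h(2)-h(1))/(h(1)-h(0))$. So the numbers $\log(h(y)/h(0))$, $y=1,2$, determine both weights. The triple $(w_{ij},w_{ji},\tau)$ lies in a compact set independent of $d$. Hence one of these numbers differs between the models by at least a constant. That difference is a signed sum of four values of $F$, so $|F(\bx^*)|\ge c$ for some $\bx^*$.

Fix $\bx$. Let $S$ contain each node independently with probability $\zeta$, and put $G(\zeta)=\E F(\bx^S)$. Then $G(1)=F(\bx^*)$, and $G$ is a polynomial with coefficients
\begin{equation}\label{eq:coef}
G_k=\sum_{|T|=k}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}F(\bx^S).
\end{equation}

We bound $G$ on the set $\Omega$ of complex points within $\rho=1/(2qB)$ of $[0,1]$. Consider $\phi(\zeta)=\E\psi(v_0+\sum_{i\in S}v_i)$, where $|v_0|\le C$ and $\sum_{i\ge1}|v_i|\le qB$. On $[0,1]$, its $k$th derivative is a sum, over ordered $k$-tuples of distinct nodes, of expected $k$-fold differences of $\psi$ with steps $v_i$. Since $|\psi'|\le1$ on the strip $|\operatorname{Im}z|\le1$, Cauchy's estimate gives $|\psi^{(k)}|\le(k-1)!$ on the real line. So $|\phi^{(k)}|\le(qB)^k(k-1)!$ on $[0,1]$, and Taylor expansion gives $|\phi|\le C$ on $\Omega$. A predictor does not involve its own node. By (F2), each factor of either model therefore contributes $\pm((1-\zeta)\phi_0+\zeta\phi_1)$ to $G$, where each of $\phi_0,\phi_1$ is a bounded constant plus at most $m$ such functions. Thus $|G|\le Cd$ on $\Omega$.

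The two-constants theorem \cite[Sec.~4.3]{rans} gives
\[
|G(1)|\le(Cd)^{1-\omega}\Big(\max_{|\zeta|\le\rho/2}|G(\zeta)|\Big)^{\omega},
\]
where $\omega\in(0,1)$ is the harmonic measure at $1$ of the circle $|\zeta|=\rho/2$ in $\Omega$ minus that disc. This depends only on $\rho$, so the maximum is at least $d^{-C}$. By Cauchy's estimate, the terms of degree above $k$ contribute at most $Cd\,2^{-k}$ to it. Hence $|G_k|\ge d^{-C}$ for some $k\le C\log d$. The sum \eqref{eq:coef} has at most $(2d)^k$ terms, which proves the claim.
\end{proof}

\begin{thm}\label{thm:up}
From $\exp(C\sqrt{d\log d})$ samples, all weights of a model in $\M_d(0,\infty)$ can be estimated to within $1/3$ with probability at least $2/3$. In particular, every edge of weight at least $1$ in magnitude is found and oriented.
\end{thm}

\begin{proof}
Let $P,P'$ and $\bx^*$ be as in Lemma~\ref{lem:spread}. Put $t=\sqrt{d/\log d}$, and let $H$ be the set of nodes with out-weight above $t$ in $P$. By (F1) and (F4), the event $\bx_H=\bx^*_H$ has $P$-probability at least $\alpha^{Bd/t}$. Map each $\bx$ in this event to the point $\bx^S$ given by the lemma. This changes at most $C\log d$ coordinates, none in $H$. By (F3) it reduces probability by a factor of at most $e^{Ct\log d}$, and each image has at most $(qd+1)^{C\log d}$ preimages. Therefore
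\[
P\big(|F|\ge e^{-C\log^2d}\big)\ge e^{-C(d/t+t\log d+\log^2d)}.
\]
By \eqref{eq:tvF}, $\TV(P,P')\ge\exp(-C\sqrt{d\log d})$. Apply Lemma~\ref{lem:est} with this value of $\delta$.
\end{proof}

\section{Discussion}

The lower bounds apply to every estimator, including the exhaustive search and masked DAGMA procedures of \cite{source}. They are worst-case statements with large constants, and they do not conflict with experiments on random $50$-node graphs. They also survive small perturbations of the free parameters, so excluding a null set does not remove them.

Theorem~\ref{thm:exact} shows which further conditions help. For $B\ge B_0$ and $\beta\ge d^{-O(1)}$, polynomially many samples suffice exactly when $\min\{D,\beta^{-1/2}\}=O(\log d)$. This explains the contrast with Ising models, where a bound on the incoming weights is also a bound on the outgoing weights. Lemma~\ref{lem:hide} with $k=1$ also produces a covariance matrix with an eigenvalue $\exp(-\Omega(d^{1/3}))$. So in the SSM, an information bound of the kind assumed in \cite{dla} does not follow from bounded weights and noisy mechanisms.

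Three questions remain open. Without a weight floor, we have placed the exponent for strong edges between $1/3$ and $1/2$ but have not determined it. Our construction reads nodes exactly and so uses finite supports, and it does not cover Poisson or Gaussian nodes. Finally, our upper bounds use an exhaustive estimator and say nothing about efficient computation.

\section{Conclusions}

Identifiability of ordinal and exponential family DAGs cannot be strengthened to a polynomial sample guarantee under bounded incoming weights and an inverse-polynomial weight floor. For ordinal and binomial nodes with weights at least $1/d$, exact recovery takes $\exp(\Theta(d^{1/3}))$ samples, and from polynomial sample sizes up to that scale the worst-case nSHD is of order $1/\log n$. Without the floor, a lower bound of the same order applies to the direction and causal effect of a strong edge.

\end{document}
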